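\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\setlist{noitemsep}

\begin{document}
\title{A Sharp Exponent for the Length of Solution Paths of Tilted Nonconvex Quadratic Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We consider a quadratic program with finitely many convex quadratic constraints in a Hilbert space, whose data move along a curve with Lipschitz derivative. We assume Slater's condition, and that the quadratic form of the objective is positive on nonzero recession directions and elliptic on the orthogonal complement of a fixed subspace of dimension $k\ge1$. The shortest path of global solutions may have infinite length. We prove that after a uniformly random linear perturbation of small size $\sigma$ in that subspace, its expected length, jumps included, is $O(\sigma^{-(2k+1)/4})$. The constant depends only on $k$ and on quantitative bounds in the assumptions, and not on the dimension or the number of constraints. We construct linearly constrained programs, with a number of constraints depending on $\sigma$, that attain this order for $k=1,2$ and attain it up to a power of $\log(1/\sigma)$ for $k\ge3$.
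\end{quote}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. We write $\Omega$ for the set of data
$$\omega=(T,c,T_1,\dots,T_m,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m),$$
where $T,T_i$ are bounded self-adjoint operators, each $T_i$ is positive semidefinite, $c,c_i\in\HH$ and $\alpha_i\in\R$. The norm of such a tuple is the largest norm of its entries. The associated program is
\begin{equation}\label{QP}
\begin{cases}
\min\ f(x,\omega):=\frac12\ip{x}{Tx}+\ip cx\\
\text{s.t. } g_i(x,\omega):=\frac12\ip x{T_ix}+\ip{c_i}x+\alpha_i\le0,\quad i=1,\dots,m,
\end{cases}\tag{$QP_\omega$}
\end{equation}
and $F(\omega)$ is its feasible set. A quadratic form is \emph{elliptic} on a subspace if it is at least $\varepsilon\|x\|^2$ there for some $\varepsilon>0$. It is a \emph{Legendre form} if and only if it is the sum of an elliptic form and a form of finite rank \cite[Proposition 3.79]{BS}.

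The qualitative stability of quadratic programs in Euclidean spaces is treated in \cite{LTY}. Dong \cite{Dong} studied \eqref{QP} under the conditions
\begin{itemize}
\item[(D1)] $\ip x{Tx}$ is a Legendre form;
\item[(D2)] $\ip v{Tv}>0$ for every $v\ne0$ such that $T_iv=0$ and $\ip{c_i}v\le0$ for all $i$;
\item[(D3)] some $x^0$ satisfies $g_i(x^0,\omega)<0$ for all $i$.
\end{itemize}
Given (D1) and a finite optimal value, conditions (D2) and (D3) characterize the continuity of that value. If they hold and the solution is unique, then the solution map is continuous at $\omega$ and the value is Lipschitz near $\omega$ \cite[Theorems 3.1 and 3.2]{Dong}.

We ask how far a solution must travel when the data follow a curve $\omega(t)$, $0\le t\le1$, on which (D1)--(D3) hold. The distance can be infinite even if the curve is $C^\infty$ and the solution is always unique (Example \ref{ex:tilt}). However, a Legendre form fails to be elliptic in only finitely many directions, and it turns out to be enough to perturb the objective linearly, or \emph{tilt} it, in those directions.

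Let $N\subset\HH$ be a subspace of dimension $k\ge1$, identified with $\R^k$ by an orthonormal basis. Let $P$ be the orthogonal projection onto $N$ and put $Q_\sigma=[-\sigma,\sigma]^k$. For $u\in N$, let $S(t,u)$ be the set of global minimizers of $f(x,\omega(t))-\ip ux$ over $F(\omega(t))$. The \emph{length of the solution path} is
$$\ell(u)=\inf_{x(\cdot)}\ \sup_{0\le t_0<\dots<t_n\le1}\ \sum_{j=0}^{n-1}\|x(t_{j+1})-x(t_j)\|,$$
where the infimum is over all selections $x(t)\in S(t,u)$. Jumps count toward the length. We use the following quantitative form of Dong's conditions.

\begin{definition}\label{def:adm}
Let $K\ge1$. A $C^1$ curve $\omega:[0,1]\to\Omega$, together with $N$, is \emph{$(k,K)$-admissible} if, for all $s,t\in[0,1]$,
\begin{itemize}
\item[(A1)] $\|\omega(t)\|\le K$, $\|\omega'(t)\|\le K$ and $\|\omega'(t)-\omega'(s)\|\le K|t-s|$;
\item[(A2)] $\ip x{T(t)x}+K\|Px\|^2\ge K^{-1}\|x\|^2$ for all $x\in\HH$;
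\item[(A3)] some $x^0(t)$ of norm at most $K$ satisfies $g_i(x^0(t),\omega(t))\le-1/K$ for all $i$;
\item[(A4)] for $u\in Q_{1/K}$, the set $S(t,u)$ is nonempty and lies in $\{\|x\|\le K\}$.
\end{itemize}
\end{definition}

Every curve with Lipschitz derivative on which (D1)--(D3) hold is admissible for some $k$ and $K$ (Lemma \ref{le:adm}). Let $\mathcal L_{k,K}(\sigma)$ be the supremum of the mean of $\ell$ over $Q_\sigma$, taken over all $(k,K)$-admissible curves, with $\HH$ and $m$ arbitrary. Our main result is that, for $K\ge K_0(k)$ and all small $\sigma>0$,
\begin{equation}\label{main}
C^{-1}\,\sigma^{-(2k+1)/4}\Big(\log\frac1\sigma\Big)^{-b}\ \le\ \mathcal L_{k,K}(\sigma)\ \le\ C\,\sigma^{-(2k+1)/4}.
\end{equation}
Here $C=C(k,K)$ and $b=b(k)$, with $b=0$ for $k=1,2$. The programs that give the lower bound have $k+1$ variables, a fixed objective with exactly $k$ negative eigenvalues, and linear constraints in which only the right-hand sides move, affinely in $t$. Their paths are long for \emph{every} $u\in Q_\sigma$. Their number of constraints depends on $\sigma$, so the exponent is sharp among estimates that are uniform in $m$.

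Suboti\'c, Hauswirth and D\"orfler \cite{SHD} bound the speed of a solution under linear independence of the active gradients and a second-order condition. Neither is assumed here. Without linear independence, even a strongly convex program can have a non-Lipschitz solution map; see Robinson \cite{Rob} and the discussion in \cite{MAC}. Kelner and Nikolova \cite{KN} obtain smoothed bounds that are exponential in the dimension of nonconvexity, for the different problem of counting the vertices of a projected polytope.

The closest results we know are the stability estimates of Agarwal, Gonen and Hazan \cite{AGH} and of Suggala and Netrapalli \cite{SN}. The latter consider a \emph{fixed} bounded feasible set in $\R^d$ and a random tilt of size $\sigma$ in each coordinate. They show that adding an $L$-Lipschitz function to the objective moves a global minimizer by $O(L/\sigma)$ on average. Along a smooth curve of objectives this gives length $O(1/\sigma)$, with the same exponent in every dimension. By \eqref{main}, moving constraints behave differently: the exponent exceeds $1$ as soon as $k\ge2$, and it grows linearly with $k$. Tilting every coordinate does not remove this lower bound (Remark \ref{re:full}).

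Several tools are borrowed. As in \cite{AGH,SN}, we use the monotonicity of a minimizer in one coordinate of the tilt at a time. Lemma \ref{le:one} estimates an energy on the set where a maximal function is small, a device used by Lewis \cite{Lewis} for elliptic systems. Lemma \ref{le:clock} builds a Cantor-like set carrying a function whose increments are bounded by squared distances, in the spirit of Whitney \cite{Whitney}.

Section 2 proves the upper bound in \eqref{main}. Section 3 proves the lower bound, and shows that neither the tilt nor the Lipschitz continuity of $\omega'$ can be dropped.

\section{An Upper Bound for the Length of the Solution Path}

In this section $C$ denotes constants that depend only on $k$ and $K$. We write $a_+=\max\{a,0\}$. The first three lemmas use standard arguments.

\begin{lemma}\label{le:adm}
Suppose that $\omega:[0,1]\to\Omega$ has a Lipschitz derivative and satisfies {\rm(D1)--(D3)} for every $t$. Then there is a finite-dimensional subspace $N\neq\{0\}$ such that each $\ip x{T(t)x}$ is elliptic on $N^\perp$. For every such $N$, the curve is $(\dim N,K)$-admissible for some $K$.
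\end{lemma}

\begin{proof}
By (D1), each form is elliptic on a closed subspace of finite codimension, and this persists for nearby $t$. Compactness of $[0,1]$ gives $N$. For any $N$ as in the statement, compactness also gives a uniform ellipticity constant on $N^\perp$, and (A2) follows for large $K$ from Young's inequality. Condition (A3) follows from (D3) by compactness.

For (A4), consider the points of $F(\omega(t))$ at which $f(x,\omega(t))-\ip ux$ is at most its value at $x^0(t)$. We claim that they are bounded uniformly in $t$ and $u\in Q_1$. Otherwise there are such points $x_n$, with $t_n\to t$ and $\|x_n\|\to\infty$, for which $v_n=x_n/\|x_n\|$ converges weakly to some $v$. The constraints give $T_i(t)v=0$ and $\ip{c_i(t)}v\le0$. The objective gives $\limsup\ip{v_n}{T(t)v_n}\le0$. Hence $\ip v{T(t)v}\le0$ by weak lower semicontinuity, and $Pv\ne0$ by (A2). This contradicts (D2). The sublevel sets are therefore uniformly bounded and weakly compact, and (A4) holds after enlarging $K$.
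\end{proof}

Fix a $(k,K)$-admissible curve and append the constraint $\|x\|^2\le4K^2$. This preserves (A3) and the sets $S(t,u)$ for $u\in Q_{1/K}$. Denote the new feasible set by $\widetilde F(t)$. For $y\in\R^k$ put
\begin{equation}\label{psi}
\psi(y,t)=C_0t^2+\min_{x\in\widetilde F(t)}\Big\{f(x,\omega(t))+\frac K2\|Px-y\|^2\Big\}.
\end{equation}
By (A2) this program is strongly convex, so it has a unique solution $x(y,t)$. Let $R=2K+1$ and $B=[-2R,2R]^k$.

\begin{lemma}\label{le:red}
For a suitable $C_0=C_0(k,K)$, the following statements hold.
\begin{itemize}
\item[\rm(a)] The function $\psi(y,t)-\frac K2|y|^2$ is concave in $y$, and $x(\cdot,t)$ is $K^2$-Lipschitz.
\item[\rm(b)] Let $u\in Q_{1/K}$, and minimize $\psi(y,t)-\ip uy$ over some coordinates of $y$ with the others fixed. The minimum is attained, and the free coordinates of every minimizer lie in $[-R,R]$. When all coordinates are free, $S(t,u)$ is the image of the set of minimizers under $x(\cdot,t)$.
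\item[\rm(c)] The maps $\psi$ and $x$ are continuous on $B\times[0,1]$. For $y\in B$, the function $\psi(y,\cdot)$ is convex and $C$-Lipschitz, and
$$\sum_{j=0}^{n-1}\big\|x\big(y,\tfrac{j+1}n\big)-x\big(y,\tfrac jn\big)\big\|^2\le\frac Cn\qquad(n\ge1).$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function is an infimum of affine functions of $y$. The Lipschitz bound follows from strong convexity with modulus $1/K$.

(b) Since $\widetilde F(t)$ is bounded, $\psi(\cdot,t)$ grows quadratically, so the minimum is attained. At a minimizer $y$, the pair $(x(y,t),y)$ is a joint minimizer. Thus $y_i=(Px(y,t))_i+u_i/K$ for each free coordinate. The last assertion follows from
$$\min_y\Big\{\frac K2\|Px-y\|^2-\ip uy\Big\}=-\ip ux-\frac{|u|^2}{2K}.$$

(c) Fix $y\in B$ and $t$, and write $\psi_0(t)$ for the minimum in \eqref{psi}. By (A3) there is a Lagrange multiplier $\lambda\in\R^{m+1}_+$ at time $t$. Evaluating the Lagrangian at $x^0(t)$ shows that $\sum_i\lambda_i\le C$.

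Keep $\lambda$ fixed and form the Lagrangian with the data $\omega(s)$. It is a quadratic function with Hessian at least $K^{-1}I$, and its coefficients are bounded by $C$ in $C^{1,1}[0,1]$. Its unconstrained minimizer $z(s)$ and its minimum $d(s)$ are therefore bounded by $C$ in $C^{1,1}[0,1]$ as well. We have $z(t)=x(y,t)$ and $d(t)=\psi_0(t)$. Evaluating this Lagrangian at $x(y,s)$ gives
$$\psi_0(s)\ge d(s)+\frac1{2K}\|x(y,s)-z(s)\|^2.$$
For large $C_0$ we obtain a number $p(t)$, with $|p(t)|\le C$, such that
$$\psi(y,s)\ge\psi(y,t)+p(t)(s-t)+\frac1{4K}\|x(y,s)-x(y,t)\|^2\qquad(0\le s\le1).$$
So $\psi(y,\cdot)$ is convex and $C$-Lipschitz. Exchanging $s,t$ and adding yields
$$\|x(y,s)-x(y,t)\|^2\le2K\,(p(s)-p(t))(s-t).$$
The estimate in (c) follows by telescoping, and joint continuity follows with the help of (a).
\end{proof}

\begin{lemma}\label{le:dens}
Let $\phi:\R^d\to\R$ be such that $\phi-\frac K2|\cdot|^2$ is concave. Suppose that $\phi-\ip u\cdot$ attains its minimum $V(u)$ at a point $y(u)$ for each $u$ in a cube $Q$. Then
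\begin{equation}\label{upperD}
\phi(z)-\ip uz-V(u)\le\frac K2|z-y(u)|^2\qquad(z\in\R^d).
\end{equation}
The minimizer is unique for almost every $u$, and $\int_Q\chi(y(u))\,du\le K^d\int_{\R^d}\chi(y)\,dy$ for every Borel function $\chi\ge0$.
\end{lemma}

\begin{proof}
By concavity, a paraboloid with Hessian $KI$ touches $\phi$ from above at $y(u)$. Minimality forces its gradient there to be $u$, which is \eqref{upperD}. Uniqueness holds at the interior points of $Q$ where the concave function $V$ is differentiable.

Put $y=y(u)$ and $y'=y(u')$. Apply \eqref{upperD} at $z=y+(u'-u)/K$ and use the minimality of $y'$. This gives
$$\phi(y)-\phi(y')-\ip{u'}{y-y'}\ge\frac{|u-u'|^2}{2K}.$$
Adding the symmetric inequality, we get $|u-u'|\le K|y-y'|$. Thus $u$ is a $K$-Lipschitz function of $y(u)$, which implies the integral inequality.
\end{proof}

The next lemma is the main step. It allows second differences in time of either sign, because convexity in $t$ is lost when we minimize over the other $k-1$ coordinates.

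\begin{lemma}\label{le:one}
Let $0<\sigma\le1$ and $n\ge1$. Suppose that $\psi_0,\dots,\psi_n:\R\to\R$ satisfy:
\begin{itemize}
\item[\rm(i)] $\psi_j(y)-y^2/2$ is concave;
\item[\rm(ii)] $|\psi_{j+1}-\psi_j|\le1/n$ on $[-2,2]$;
\item[\rm(iii)] for $|u|\le\sigma$, the function $\psi_j(y)-uy$ has minimizers, and all of them lie in $[-1,1]$.
\end{itemize}
Let $y_j(u)$ be the least minimizer, and put
$$A=1+n\sum_{j=1}^{n-1}\int_{-2}^2(\psi_{j+1}-2\psi_j+\psi_{j-1})_+\,dy.$$
Then, with an absolute constant $C$,
$$\sum_{j=0}^{n-1}\int_{-\sigma}^\sigma|y_{j+1}(u)-y_j(u)|\,du\le CA^{1/2}\sigma^{1/4}.$$
\end{lemma}

\begin{proof}
All constants in this proof are absolute, and $u$ ranges over $[-\sigma,\sigma]$. Set $\psi_j=\psi_0$ for $j<0$ and $\psi_j=\psi_n$ for $j>n$. The functions $\mu_j=(\psi_{j+1}-2\psi_j+\psi_{j-1})_+$ then satisfy
\begin{equation}\label{mass}
\sum_{j\in\Z}\int_{-2}^2\mu_j\,dy\le\frac{8A}n.
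\end{equation}

\emph{Step 1: inverse functions.} Each $y_j$ is nondecreasing. Put
$$G_j(y)=-\sigma+\big|\{u:y_j(u)\le y\}\big|,\qquad v_j(y)=|G_{j+1}(y)-G_j(y)|.$$
Then
\begin{equation}\label{order}
y_j(u)\le y\ \Rightarrow\ u\le G_j(y),\qquad y_j(u)>y\ \Rightarrow\ u\ge G_j(y).
\end{equation}
The function $v(y,j)=v_j(y)$ vanishes outside $X=[-1,1]\times\{0,\dots,n-1\}$. We give $X$ the product of Lebesgue and counting measure, of total mass $2n$.

Let $W_j$ be the set of $(u,y)$ for which exactly one of $y_j(u)\le y$ and $y_{j+1}(u)\le y$ holds. For fixed $u$, its section is an interval with endpoints $y_j(u),y_{j+1}(u)$. For fixed $y$, its section is an interval with endpoints $G_j(y),G_{j+1}(y)$. By Fubini's theorem, the sum to be estimated equals $\int_Xv$.

Let $V_j(u)=\min_y(\psi_j(y)-uy)$ and $D_j(u,z)=\psi_j(z)-uz-V_j(u)$. Write $[a;b]$ for the interval with endpoints $a,b$ in either order. We have
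\begin{equation}\label{D}
\int_{[y_j(u);z]}|G_j(y)-u|\,dy\ \le\ D_j(u,z)\ \le\ \tfrac12|z-y_j(u)|^2.
\end{equation}
The upper bound is \eqref{upperD}. For the lower bound, put $u'=G_j(z)$. Since $\psi_j(z)\ge V_j(u')+u'z$ and $V_j'=-y_j$ almost everywhere, $D_j(u,z)\ge\int_u^{u'}(z-y_j(s))\,ds$. By Fubini's theorem, this integral is the left side of \eqref{D}.

Testing the minima at times $j\pm1$ with $y_j(u)$ gives
$$V_{j+1}(u)-2V_j(u)+V_{j-1}(u)\le\mu_j(y_j(u))-D_{j+1}(u,y_j(u)).$$
The left sides sum to zero over $j\in\Z$. By \eqref{D},
$$\int D_{j+1}(u,y_j(u))\,du\ge\iint_{W_j}|G_{j+1}(y)-u|\,du\,dy=\frac12\int v_j^2\,dy.$$
Lemma \ref{le:dens} and \eqref{mass} now give a first energy estimate,
\begin{equation}\label{crude}
\int_Xv^2\le\frac{16A}n.
\end{equation}
We shall improve it on the set where $v$ is not too large.

\emph{Step 2: an adapted partition.} Let $Ma_j=\sup_{h\in\Z,\,h\ge0}(2h+1)^{-1}\sum_{|r-j|\le h}|a_r|$. By the Hardy--Littlewood theorem, $M$ is of weak type $(1,1)$ and is bounded on $\ell^p(\Z)$ for $p>1$. We apply it in the index $j$, with $y$ fixed.

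Fix $\lambda>0$ and $\beta\ge n^{-2}$. Call $(y,r)\in[-1,1]\times\Z$ \emph{good} if $Mv_r(y)\le\lambda$ and $M\mu_r(y)\le\beta$. For a good pair, $v_r(y)\le\lambda$ and
\begin{equation}\label{slow}
|G_j(y)-G_r(y)|\le3\lambda|j-r|\qquad(j\in\Z).
\end{equation}
Define
$$d_j(u)=\min\Big\{n,\ \inf_{(y,r)\text{ good}}\big(|j-r|+\lambda^{-1}|u-G_r(y)|\big)\Big\}.$$
This function is $1$-Lipschitz in $j$.

For each $u$ we define a finite sequence of integers, called \emph{nodes}. The first node is $0$. A node $j$ has \emph{step} $h=1+\lfloor d_j(u)/4\rfloor\le n$, and the next node is $j+h$. We stop at the first node that is at least $n$. This construction is Borel in $u$ and has three properties.
\begin{itemize}
\item[(N1)] The steps of all nodes sum to at most $3n$.
\item[(N2)] Consecutive steps have ratio in $[\frac12,2]$. Indeed, a step $h$ and the next step are positive integers that differ by at most $\lceil h/4\rceil$.
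\item[(N3)] If $0\le j<n$ and $d_j(u)\le1$, then $j$ is a node with step $1$. Indeed, if $i<j<i+h$ for a node $i$ with step $h$, then $4(h-1)\le d_i(u)\le h$. This forces $h=1$, which is impossible.
\end{itemize}

Let $j$ be a node with step $h$, and let $i$ be the previous node. For $j=0$ take $i=-h$. For a sequence $a$, denote its change of slope at $j$ by
$$\delta_ja=\frac{a_{j+h}-a_j}h-\frac{a_j-a_i}{j-i}.$$
The numbers $\delta_jV(u)$ sum to zero over the nodes, because $V_j(u)$ is constant for $j\le0$ and for $j\ge n$. Each quotient above is an average of unit increments. Hence, by (N2),
\begin{equation}\label{slope}
\delta_j\psi(z)\le\min\Big\{\frac2n,\ \sum_{|r-j|\le2h}\mu_r(z)\Big\}\qquad(|z|\le2).
\end{equation}
Define the \emph{cost} of the node by
$$p(u,j)=\min_{|z|\le2}\Big\{\frac{(\delta_j\psi(z))_+}h+\frac{2|z-y_j(u)|^2}{h^2}\Big\},$$
and let $z_*$ attain the minimum. From $V_r(u)=\psi_r(z_*)-uz_*-D_r(u,z_*)$, together with \eqref{D} and (N2), we obtain
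\begin{equation}\label{node}
\delta_jV(u)\le h\,p(u,j)-h^{-1}D_{j+h}(u,z_*).
\end{equation}

For $0\le j<n$, let $E_j(u)$ be the integral of $|G_{j+1}(y)-u|$ over those $y$ for which $(u,y)\in W_j$ and $(y,j)$ is good. For each such $y$, both $|G_{j+1}(y)-u|$ and $|G_j(y)-u|$ are at most $\lambda$. Thus, if $E_j(u)>0$, then $j$ is a node with step $1$ by (N3). In that case \eqref{D} gives
$$D_{j+1}(u,z_*)\ge E_j(u)-\lambda|z_*-y_j(u)|\ge E_j(u)-\lambda^2-p(u,j).$$
Sum \eqref{node} over the nodes and integrate in $u$. The result is
\begin{equation}\label{goodenergy}
\frac12\int_{X\cap\{\text{good}\}}v^2=\int\sum_jE_j(u)\,du\le2\int\sum_{\text{nodes }j}h\,p(u,j)\,du+2\sigma n\lambda^2.
\end{equation}

\emph{Step 3: expensive nodes are rare.} For $\eta>0$ put
$$\nu(\eta)=\int\ \sum_{\text{nodes }j:\ p(u,j)>\eta}h\ du.$$
By (N1), $\nu(\eta)\le6\sigma n$. We claim that
\begin{equation}\label{tail}
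\nu(\eta)\le C\lambda\,\frac An\,\eta^{-3/2}\qquad\text{for }\eta>42\beta.
\end{equation}

Fix such an $\eta$, and call a pair $(u,j)$ \emph{expensive} if $j$ is a node for $u$ and $p(u,j)>\eta$. By \eqref{slope}, an expensive pair has $\eta<2/(nh)$. It follows that $h\sqrt\eta/2<1$ and $d_j(u)<4h<n$. We may therefore attach to it a good pair $(y,r)$ with
\begin{equation}\label{attached}
|j-r|<4h,\qquad|u-G_r(y)|<4\lambda h.
\end{equation}
Let $I$ be the closed interval with center $y_j(u)$ and radius $h\sqrt\eta/6$. The concentric interval $3I$ lies in $[-2,2]$. The definition of the cost and \eqref{slope} show that
\begin{equation}\label{well}
\sum_{|r-j|\le2h}\mu_r(z)\ge\frac{h\eta}2\qquad\text{for all }z\in3I.
\end{equation}

Consider the rectangles $I\times[j-2h,j+2h]$ of all expensive pairs. Choose a maximal disjoint subfamily greedily, in order of decreasing $h$. It is finite, and every rectangle meets a chosen one whose step is at least as large. By \eqref{well} and \eqref{mass},
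\begin{equation}\label{pack}
\sum_{\text{chosen}}h^2\le48\,\frac An\,\eta^{-3/2}.
\end{equation}

Fix a chosen rectangle, with parameters $I,j,h$. Let $(u',j')$ be an expensive pair with step at most $h$ whose rectangle meets it. Then $y_{j'}(u')\in3I$ and $|j'-j|\le4h$. The attached good pair $(y',r')$ has $|r'-j|\le8h$. If $y'$ belonged to $3I$, then \eqref{well} would give
$$M\mu_{r'}(y')\ge\frac{h\eta}{2(20h+1)}\ge\frac\eta{42}>\beta,$$
contrary to goodness. So $y'$ lies to the right or to the left of $3I$.

Suppose that it lies to the right, and let $(u'',j'')$ be another of the pairs under consideration. Then $y_{j''}(u'')\le y'$ and $|j''-r'|\le12h$. By \eqref{order}, \eqref{slow} and \eqref{attached},
$$u''\le G_{j''}(y')\le G_{r'}(y')+36\lambda h\le u'+40\lambda h.$$
Consequently, all values $u'$ whose attached point lies to the right belong to one interval of length $40\lambda h$. The same argument, with the inequalities reversed, applies on the left. For each $u'$, the steps of the nodes under consideration sum to at most $9h$. These pairs therefore contribute at most $720\lambda h^2$ to $\nu(\eta)$. Summing with \eqref{pack} proves \eqref{tail}.

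\emph{Step 4: conclusion.} The integral on the right of \eqref{goodenergy} equals
$$\int_0^\infty\nu(\eta)\,d\eta\le C\Big(\sigma n\beta+\frac{\lambda A}{n\sqrt\beta}\Big).$$
By \eqref{mass}, the subset of $X$ where $M\mu>\beta$ has measure at most $CA/(n\beta)$. Hence
\begin{equation}\label{trunc0}
\int_{X\cap\{Mv\le\lambda\}}v^2\le C\Big(\sigma n(\beta+\lambda^2)+\frac An\Big(\frac\lambda{\sqrt\beta}+\frac{\lambda^2}\beta\Big)\Big).
\end{equation}
Put $\lambda_0=A^{1/2}\sigma^{1/4}/n$. For $\lambda\ge\lambda_0$ choose $\beta=(\lambda A/(\sigma n^2))^{2/3}$, which is at least $n^{-2}$. If $\lambda^2\le\beta$, the right side of \eqref{trunc0} is at most $C\sigma n\beta$. If $\lambda^2>\beta$, then $\sigma n\beta>A/n$, and we use \eqref{crude} instead. In both cases,
\begin{equation}\label{trunc}
\int_{X\cap\{Mv\le\lambda\}}v^2\le C\sigma n\beta=Cn\lambda^{2/3}\lambda_0^{4/3}\qquad(\lambda\ge\lambda_0).
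\end{equation}

Let $w=\max\{Mv,\lambda_0\}$. Multiplying \eqref{trunc} by $\lambda^{-11/6}$ and integrating over $\lambda\ge\lambda_0$ gives $\int_Xv^2w^{-5/6}\le Cn\lambda_0^{7/6}$. The number $Z=\int_Xv^{7/6}$ is finite. By H\"older's inequality and the maximal theorem,
$$Z\le\Big(\int_Xv^2w^{-5/6}\Big)^{7/12}\Big(\int_Xw^{7/6}\Big)^{5/12}\le C\big(n\lambda_0^{7/6}\big)^{7/12}\big(Z+n\lambda_0^{7/6}\big)^{5/12}.$$
Thus $Z\le Cn\lambda_0^{7/6}$, and $\int_Xv\le Z^{6/7}(2n)^{1/7}\le Cn\lambda_0=CA^{1/2}\sigma^{1/4}$.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{th:upper}
For every $(k,K)$-admissible curve and every $0<\sigma\le1/K$,
$$\frac1{|Q_\sigma|}\int_{Q_\sigma}\ell(u)\,du\le C(k,K)\,\sigma^{-(2k+1)/4}.$$
In particular, $\ell(u)<\infty$ for almost every $u\in Q_{1/K}$.
\end{theorem}

\begin{proof}
Let $n$ be a power of $2$ and $t_j=j/n$. Outside a null set of tilts, $\psi(\cdot,t_j)-\ip u\cdot$ has a unique minimizer $y^j(u)$ for all $n$ and $j$. By Lemma \ref{le:red}(b), $x^j(u)=x(y^j(u),t_j)$ is then the only point of $S(t_j,u)$.

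Write $y=(s,y')$ and $u=(u_1,u')$. For fixed $u'\in Q'=[-\sigma,\sigma]^{k-1}$, put
$$\psi_j(s)=\min_{y'}\{\psi(s,y',t_j)-\ip{u'}{y'}\}.$$
When $k=1$ the primed variables are absent. By Lemma \ref{le:red}, for large $C_1=C_1(k,K)$ the functions $\psi_j(Rs)/C_1$ satisfy the hypotheses of Lemma \ref{le:one}, with $\sigma R/C_1$ in place of $\sigma$. Let $A(u')$ be the corresponding number $A$.

For $y\in B$ and $0<j<n$, put $\chi_j(y)=\psi(y,t_{j+1})-2\psi(y,t_j)+\psi(y,t_{j-1})$. Lemma \ref{le:red}(c) gives $\chi_j\ge0$ and $\sum_j\chi_j\le C/n$. If $|s|\le2R$ and $y'_j(s,u')$ attains the minimum defining $\psi_j(s)$, then $(s,y'_j(s,u'))\in B$ and
$$\psi_{j+1}(s)-2\psi_j(s)+\psi_{j-1}(s)\le\chi_j\big(s,y'_j(s,u')\big).$$
Applying Lemma \ref{le:dens} in the variable $y'$, for each $s$ and $j$, we get
$$\int_{Q'}A(u')\,du'\le C+Cn\sum_j\int_B\chi_j\,dy\le C.$$
Lemma \ref{le:one} and the Cauchy--Schwarz inequality now give, for the first coordinate,
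$$\int_{Q_\sigma}\sum_j|y^{j+1}_1(u)-y^j_1(u)|\,du\le C\sigma^{1/4}\int_{Q'}A(u')^{1/2}\,du'\le C\sigma^{(2k-1)/4}.$$
The other coordinates satisfy the same bound.

To return to $\HH$, use
$$\|x^{j+1}-x^j\|\le K^2|y^{j+1}-y^j|+\|x(y^j,t_{j+1})-x(y^j,t_j)\|.$$
By the Cauchy--Schwarz inequality and Lemmas \ref{le:dens} and \ref{le:red}(c), the last term, summed over $j$ and integrated over $Q_\sigma$, is at most
$$(n|Q_\sigma|)^{1/2}\Big(K^k\int_B\sum_j\|x(y,t_{j+1})-x(y,t_j)\|^2\,dy\Big)^{1/2}\le C\sigma^{k/2}.$$
As $n$ doubles, the sums $\sum_j\|x^{j+1}(u)-x^j(u)\|$ increase to a limit $\ell_*(u)$. By monotone convergence, $\int_{Q_\sigma}\ell_*\le C\sigma^{(2k-1)/4}$.

It remains to identify $\ell_*$ with $\ell$ almost everywhere. Uniqueness at dyadic times gives $\ell\ge\ell_*$. If $\ell_*(u)<\infty$, extend the solution from dyadic times to the other times by right limits. The extension has total variation $\ell_*(u)$. When dyadic times tend to $t$, every cluster point of the corresponding minimizers $y$ minimizes $\psi(\cdot,t)-\ip u\cdot$, by Lemma \ref{le:red}(b),(c). The same lemma then shows that the extension takes its value at $t$ in $S(t,u)$. So $\ell=\ell_*$ almost everywhere. Dividing by $|Q_\sigma|$ proves the theorem.
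\end{proof}

\section{A Lower Bound for the Length of the Solution Path}

In this section all constants depend only on $k$, and $\sigma$ is sufficiently small in terms of $k$. We first arrange finite sets that a minimizer must visit in a prescribed order, whatever the tilt. We then realize this arrangement by a quadratic program.

\begin{definition}
Let $\Gamma\ge1$ and $0<\kappa<1$. A \emph{$(\Gamma,\kappa)$-chain} in $\R^d$ consists of numbers $\theta_1<\dots<\theta_q$ in $[0,\Gamma\sigma]$, nonempty finite sets $Y_i\subset[-3,3]^d$, and functions $e_i:Y_i\to[0,\Gamma]$, such that for all $i,l$:
\begin{itemize}
\item[(C1)] $|\theta_i-\theta_l|\le\Gamma\dist(Y_i,Y_l)^2$;
\item[(C2)] $|V_i(u)-V_l(u)|\le\kappa|\theta_i-\theta_l|$ on $[-\sigma,\sigma]^d$, where $V_i(u)=\min_{y\in Y_i}\{e_i(y)-\ip uy\}$.
\end{itemize}
\end{definition}

Condition (C2) will force the visits. Condition (C1) will allow us to take a convex hull without creating better feasible points.

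\begin{lemma}\label{le:clock}
Let $d=k-1$. There are constants $\Gamma,C,b$, with $b=0$ if $d\le1$, such that for all small $\sigma$ there is a $(\Gamma,\frac12)$-chain in $\R^d$ with
$$\theta_{i+1}-\theta_i\ge\sigma^{d+1}\quad(1\le i<q),\qquad q\ge C^{-1}\sigma^{-d}\Big(\log\frac1\sigma\Big)^{-b}.$$
\end{lemma}

\begin{proof}
For $d=0$ take $q=1$ and $\theta_1=e_1=0$. For $d=1$ take $q=\lfloor1/\sigma\rfloor$, $Y_i=\{i\sigma\}$, $e_i=0$ and $\theta_i=2i\sigma^2$.

Let $d\ge2$. Define $\rho_1=1/\sigma$, $D_j=\rho_j^{1/(d+2)}$ and $\rho_{j+1}=\rho_j/D_j$. Let $J$ be the last index with $D_J\ge100$. The numbers $\log\rho_j$ decrease geometrically and $1\le\rho_{J+1}<100^{d+2}$. Therefore
\begin{equation}\label{levels}
J\le C\log\log(1/\sigma),\qquad C^{-1}\sigma^{-1}\le D_1\cdots D_J\le\sigma^{-1}.
\end{equation}
For $1\le j\le J$ put
$$a_j=\lfloor D_j/100\rfloor,\qquad\beta_j=\sigma(D_1\cdots D_j)^{-d},\qquad r_j=(\rho_j\beta_j)^{1/2},$$
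and let $\beta_0=\sigma$. We have $r_1\le1$. Since $d\ge2$, we have $D_{j+1}^d\ge D_j$, and so $r_{j+1}\le r_j/D_j$. Summing geometric series gives
\begin{equation}\label{geom}
\sum_{i>j}r_i\le\frac{2r_j}{D_j},\qquad\sum_{i>j}\rho_i\le\frac{2\rho_j}{D_j},\qquad\sum_{i>j}\beta_ia_i^d\le\frac{\beta_j}2.
\end{equation}
All sums stop at $J$, and the last inequality also holds for $j=0$.

We index the chain by words $w=(w_1,\dots,w_J)$ with $w_j\in\{0,\dots,a_j-1\}^d$. Since $a_j\ge D_j/200$, the number of words has the required size by \eqref{levels}. Enumerate the possible letters $w_j$ by $n_j(w_j)\in\{0,\dots,a_j^d-1\}$, and put
$$\theta_w=d\sum_j\beta_j\,n_j(w_j)\in[0,d\sigma].$$
Let $z^w_j(u)$ be the point of $r_j(\Z^d+w_j/a_j)$ nearest to $\rho_ju$, with ties rounded upward in each coordinate. Define
$$Y_w=\Big\{\sum_jz_j^w(u):u\in[-\sigma,\sigma]^d\Big\}.$$
For $y\in Y_w$, let $e_w(y)$ be the least value of $\sum_j|z^w_j(u)|^2/(2\rho_j)$ among the $u$ that produce $y$. The coordinates of $z_j^w(u)$ are at most $\frac32\cdot100^{1-j}$ in absolute value. Thus $Y_w$ is a finite subset of $[-2,2]^d$, and $e_w\le2d$. Completing squares gives
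\begin{equation}\label{Vw}
V_w(u)=\sum_j\Big(\frac{|z_j^w(u)-\rho_ju|^2}{2\rho_j}-\frac{\rho_j|u|^2}2\Big)\qquad(u\in[-\sigma,\sigma]^d).
\end{equation}
The first term in the $j$th summand lies in $[0,d\beta_j/8]$.

Suppose that $w$ and $w'$ first differ at position $j$. By \eqref{geom} and $a_j^{d+2}\le\rho_j$,
\begin{equation}\label{dtheta}
\frac{d\beta_j}2\le|\theta_w-\theta_{w'}|\le d\beta_ja_j^d\le d\Big(\frac{r_j}{a_j}\Big)^2.
\end{equation}
In particular, the gaps are at least $\beta_J\ge\sigma^{d+1}$. By \eqref{Vw}, $|V_w-V_{w'}|\le\frac d8\sum_{i\ge j}\beta_i\le d\beta_j/4$. This proves (C2).

For (C1) it suffices, by \eqref{dtheta}, to show that $\dist(Y_w,Y_{w'})\ge r_j/(2a_j)$. Take $u,u'\in[-\sigma,\sigma]^d$ and fix a coordinate in which $w_j$ and $w_j'$ differ. Let $\delta$ and $\Delta_i$ be that coordinate of $u-u'$ and of $z_i^w(u)-z_i^{w'}(u')$, respectively. By symmetry we may assume $\delta\ge0$. We have $|\Delta_i-\rho_i\delta|\le r_i$ for all $i$, and $|\Delta_j|\ge r_j/a_j$. For $i<j$, monotonicity of rounding shows that $\Delta_i$ is a nonnegative integer multiple of $r_i\ge100r_j$.

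If $\sum_{i<j}\Delta_i+\rho_j\delta\ge2r_j$, then \eqref{geom} gives
$$\sum_i\Delta_i\ge2r_j-r_j-\frac{2r_j}{D_j}\ge\frac{r_j}2.$$
Otherwise $\Delta_i=0$ for $i<j$ and $\rho_j\delta<2r_j$. In that case \eqref{geom} gives $|\sum_{i>j}\Delta_i|\le6r_j/D_j\le r_j/(2a_j)$, and hence $|\sum_i\Delta_i|\ge r_j/(2a_j)$. This proves (C1) with $\Gamma=4d$. Finally, order the words by $\theta_w$.
\end{proof}

We use the last coordinate to insert many jumps between consecutive members of this chain.

\begin{lemma}\label{le:chain}
There are constants $\Gamma,C$ such that for all small $\sigma$ there is a $(\Gamma,\frac34)$-chain in $\R^k$ with
$$\sum_i\dist(Y_i,Y_{i+1})\ge C^{-1}\sigma^{-(2k-1)/4}\Big(\log\frac1\sigma\Big)^{-b},$$
where $b$ is as in Lemma \ref{le:clock}.
\end{lemma}

\begin{proof}
Take the chain of Lemma \ref{le:clock}. Put $M=\lceil\sigma^{-1/2}\rceil$ and define $r\in(0,1)$ by $M\sigma r^2=\sigma^k/8$. For $\nu=0,\dots,M-1$ let
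$$\Lambda_\nu=r\Big(\Z+\nu\Big(\frac12+\frac1{4M}\Big)\Big)\cap[-2,2].$$
Considering the parity of $\nu-\nu'$, we see that
\begin{equation}\label{lattices}
\dist(\Lambda_\nu,\Lambda_{\nu'})\ge\frac{r|\nu-\nu'|}{4M},\qquad\dist(\Lambda_\nu,\Lambda_{\nu+1})\ge\frac r4.
\end{equation}
The new chain is indexed by the pairs $(i,\nu)$ in lexicographic order, and is given by
$$\theta_{i,\nu}=\theta_i+\nu\sigma r^2,\qquad Y_{i,\nu}=Y_i\times\Lambda_\nu,\qquad e_{i,\nu}(y',s)=e_i(y')+\frac{\sigma s^2}2.$$
For $u=(u',u_k)\in Q_\sigma$ we have
$$V_{i,\nu}(u)=V_i(u')-\frac{u_k^2}{2\sigma}+\frac\sigma2\dist(u_k/\sigma,\Lambda_\nu)^2,$$
and the last term lies in $[0,\sigma r^2/8]$.

For two pairs with the same $i$, this gives (C2). Condition (C1) follows from \eqref{lattices} and $M^2\sigma\le4$. For pairs with $i\ne l$, put $\Theta=|\theta_i-\theta_l|\ge\sigma^k$. Their new $\theta$-values differ by a number in $[\frac78\Theta,\frac98\Theta]$, and their $V$-values differ by at most $\frac58\Theta$. So (C1) and (C2) hold again, after enlarging $\Gamma$.

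By \eqref{lattices}, the sum of consecutive distances is at least
$$\frac{q(M-1)r}4\ge C^{-1}q\,\sigma^{(k-1)/2-1/4}.$$
The bound on $q$ in Lemma \ref{le:clock} finishes the proof.
\end{proof}

\begin{theorem}\label{th:lower}
For every $k\ge1$ there are constants $K_0,\gamma,C,\sigma_0>0$ and $b\ge0$, with $b=0$ for $k\le2$, that have the following property. For each $0<\sigma\le\sigma_0$ there is a $(k,K_0)$-admissible curve of programs on $\HH=\R^k\times\R$, with $N=\R^k\times\{0\}$, such that:
\begin{itemize}
\item[\rm(i)] the objective is $z^2-\gamma|y|^2$, where $x=(y,z)$;
\item[\rm(ii)] there are finitely many constraints, all linear, with fixed gradients and with constant terms affine in $t$;
\item[\rm(iii)] {\rm(D1)--(D3)} hold for every $t$;
\item[\rm(iv)] $\ell(u)\ge C^{-1}\sigma^{-(2k+1)/4}(\log\frac1\sigma)^{-b}$ for every $u\in Q_\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
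\emph{Step 1: the points.} Take the chain of Lemma \ref{le:chain}. Delete from each $Y_i$ the points that do not attain $V_i(u)$ for any $u\in Q_\sigma$. All the properties of the chain are preserved. The sets $Y_i$ are disjoint by (C1), so we may regard $\theta$ and $e$ as functions on their union. If $v\in Y_i$ attains $V_i(u)$ and $v'\in Y_l$, then
$$e(v)-\ip uv=V_i(u)\le V_l(u)+|\theta_i-\theta_l|\le e(v')-\ip u{v'}+\Gamma|v-v'|^2.$$
Hence $e$ is $C$-Lipschitz.

Let $Y$ consist of this union and the corners of $[-4,4]^k$. At the corners set $\theta=0$ and $e=\Gamma+8k$. The corners are at distance at least $1$ from all other points. So $e$ is still $C$-Lipschitz, and
\begin{equation}\label{snow}
|\theta(v)-\theta(v')|\le\Gamma|v-v'|^2\qquad(v,v'\in Y).
\end{equation}

\emph{Step 2: repeated sweeps.} Put $L=\lceil\sigma^{-1/2}\rceil$. Let $\tau$ be affine on each interval $[l/L,(l+1)/L]$, with $\tau(l/L)=0$ for even $l$ and $\tau(l/L)=\Gamma\sigma$ for odd $l$. Define
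$$\xi(t)=2\Gamma\sigma L\sum_{l=1}^{L-1}(t-l/L)_+,\qquad H(t,\theta)=|\tau(t)-\theta|+\xi(t).$$
Both $\xi+\tau$ and $\xi-\tau$ are convex, so $H$ is jointly convex. It is $1$-Lipschitz in $\theta$. It is $C$-Lipschitz in $t$ because $\sigma L^2\le4$. Thus
$$h(v,t)=e(v)+H(t,\theta(v))$$
is nonnegative, at most $C$, and $C$-Lipschitz on $Y\times[0,1]$. We claim that, for $u\in Q_\sigma$,
\begin{equation}\label{visit}
\tau(t)=\theta_i\quad\Longrightarrow\quad\text{every minimizer of }h(\cdot,t)-\ip u\cdot\text{ over }Y\text{ lies in }Y_i.
\end{equation}
Indeed, subtract the common term $\xi(t)$. The minimum over $Y_l$ is then $V_l(u)+|\theta_i-\theta_l|$, which exceeds $V_i(u)$ for $l\ne i$ by (C2). The value at a corner is at least $\Gamma+4k$, whereas $V_i(u)\le\Gamma+3k$.

\emph{Step 3: the program.} Put $\gamma=2\Gamma+2$ and
$$\zeta(v,t)=\big(C_2+\gamma|v|^2+\gamma t^2+h(v,t)\big)^{1/2}.$$
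Choose $C_2=C_2(k)\ge1$ so large that $\zeta$ is $1$-Lipschitz on $Y\times[0,1]$. Let $\mathcal T$ be the finite set $\{0,1\}\cup\tau^{-1}(\{\theta_1,\dots,\theta_q\})$. For $(y,t)\in[-4,4]^k\times[0,1]$, define
\begin{equation}\label{Phi}
\Phi(y,t)=\min\E\,\zeta(v,s),
\end{equation}
where the minimum is over all random points $(v,s)$ of $Y\times\mathcal T$ with mean $(y,t)$. This is the lower boundary of the convex hull of finitely many points. So $\Phi$ is convex and piecewise affine, and $1\le\Phi\le C$.

The function $\Phi$ is $1$-Lipschitz in $t$. To see this, take an optimal $(v,s)$ in \eqref{Phi} and let $t'>t$. Independently of $(v,s)$, replace $s$ by $1$ with probability $(t'-t)/(1-t)$. The mean becomes $(y,t')$, and $\E\zeta$ increases by at most $t'-t$. For $t'<t$, argue in the same way with $0$ in place of $1$.

Consequently, $\Phi$ is the maximum of finitely many functions $\ip{a_i}y+b_it+d_i$ with $|b_i|\le1$, each of which agrees with $\Phi$ on a set with nonempty interior. In particular $|d_i|\le C(1+|a_i|)$. Our program is
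$$\begin{cases}
\min\ z^2-\gamma|y|^2\\
\text{s.t. }\ (1+|a_i|^2)^{-1/2}\big(\ip{a_i}y+b_it+d_i-z\big)\le0\ \text{ for all }i,\\
\phantom{\text{s.t. }}\ \pm y_j-4\le0,\quad j=1,\dots,k.
\end{cases}$$
Its feasible set is $\{(y,z):y\in[-4,4]^k,\ z\ge\Phi(y,t)\}$.

Conditions (A1) and (A2) hold with a constant depending only on $k$. Each constraint has a gradient of norm $1$, and the feasible set contains the unit ball centered at $(0,1+\max\Phi)$. Every constraint is therefore at most $-1$ at that center, which gives (A3). For each tilt $u\in N$, solutions exist and satisfy $z=\Phi(y,t)$, which gives (A4). The recession cone is $\{0\}\times[0,\infty)$, so (D2) holds. This proves admissibility and (i)--(iii).

\emph{Step 4: the solutions.} Fix $t\in\mathcal T$, $u\in Q_\sigma$ and a feasible point $(y,z)$. Let $(v,s)$ attain the minimum in \eqref{Phi}, and write $\Var v=\E|v-y|^2$. Since $\zeta$ is $1$-Lipschitz, $\Var\zeta\le\Var v+\Var s$. Therefore
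$$z^2\ge\E\zeta^2-\Var\zeta\ge C_2+\gamma|y|^2+\gamma t^2+(\gamma-1)\Var v+\E\,h(v,s).$$
Comparing $v$ with an independent copy and using \eqref{snow}, we get $\E|\theta(v)-\E\theta(v)|\le2\Gamma\Var v$. By Jensen's inequality,
$$\E H(s,\theta(v))\ge H(t,\E\theta(v))\ge\E H(t,\theta(v))-2\Gamma\Var v.$$
Combining the last two displays gives
\begin{equation}\label{key}
z^2-\gamma|y|^2-\ip uy\ge C_2+\gamma t^2+\E\big[h(v,t)-\ip uv\big]+\Var v.
\end{equation}

On the other hand, for each $v_0\in Y$ the point $(v_0,\zeta(v_0,t))$ is feasible, and its tilted objective value is $C_2+\gamma t^2+h(v_0,t)-\ip u{v_0}$. If $(y,z)\in S(t,u)$, then \eqref{key} forces $\Var v=0$. So $y\in Y$, and $y$ minimizes $h(\cdot,t)-\ip u\cdot$ over $Y$. By \eqref{visit},
\begin{equation}\label{forced}
u\in Q_\sigma,\ \ \tau(t)=\theta_i\quad\Longrightarrow\quad S(t,u)\subset Y_i\times\R.
\end{equation}

On each of the $L$ intervals where $\tau$ is monotone, the $y$-component of every selection thus visits $Y_1,\dots,Y_q$, in this order or in reverse. Hence $\ell(u)\ge L\sum_i\dist(Y_i,Y_{i+1})$, and (iv) follows from Lemma \ref{le:chain}.
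\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} together prove \eqref{main}. The example can be placed in any Hilbert space of dimension at least $k+1$ by adding to the objective the squared norm of the remaining component.

\begin{remark}\label{re:full}
The lower bound persists when $z$ is tilted as well. Let $u\in Q_{\sigma/2}$ and $0\le\varepsilon\le\sigma/(16\gamma+2)$. Suppose that $(y,z)$ minimizes $z^2-\gamma|y|^2-\ip uy-\varepsilon z$ over the feasible set at time $t$. First-order optimality gives $z'-z\ge\ip a{y'-y}$ for all feasible $(y',z')$, where $a=(2\gamma y+u)/(2z-\varepsilon)$. Combined with global optimality, this shows that $(y,z)\in S(t,u+\varepsilon a)$. Since $z\ge1$, the coordinates of $a$ are at most $8\gamma+1$ in absolute value. Thus $u+\varepsilon a\in Q_\sigma$, and \eqref{forced} forces the same visits.
\end{remark}

The next example shows that Theorem \ref{th:upper} needs the tilt, even when the solution map is continuous at every point of a $C^\infty$ curve.

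\begin{example}\label{ex:tilt}
Let $p(t)=e^{-1/t}(\cos\frac1t,\sin\frac1t)$ and $p(0)=0$. For $(y,z)\in\R^2\times\R$, consider
$$\min\ \tfrac12z^2+z-\tfrac12|y|^2-\ip{p(t)}y\qquad\text{s.t.}\quad\tfrac12|y|^2-z-\tfrac12t^2\le0.$$
The data are $C^\infty$ and satisfy (D1)--(D3). The objective increases with $z$ on the feasible set, so the problem reduces to minimizing $\frac18(|y|^2-t^2)^2-\ip{p(t)}y$. The solution is unique. It is $y(0)=0$ at $t=0$, and $y(t)=s\,p(t)/|p(t)|$ for $t>0$, where $s>t$ solves $s(s^2-t^2)=2|p(t)|$. By \cite[Theorems 2.2 and 3.2]{Dong}, the solution map is continuous at each $\omega(t)$. At the times $t=1/(n\pi)$, however, $y(t)$ alternates between two opposite rays and has norm greater than $1/(n\pi)$. Hence $\ell(0)=\infty$.
\end{example}

Finally, the Lipschitz condition on $\omega'$ in (A1) cannot be replaced by a H\"older condition with any exponent less than $1$.

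\begin{example}
Let $a\ge2$, $\delta(t)=t^{2a}\sin(t^{-a})$ and $\delta(0)=0$. For $x=(w,y,z)\in\R^k\times\R\times\R$, with $N$ the first factor, consider
$$\min\ \tfrac12\|x\|^2+z\qquad\text{s.t.}\quad\pm(t^ay-\delta(t))-z\le0.$$
Conditions (A2)--(A4) hold for some $K$. Since $\delta'=O(t^{a-1})$ and $\delta''=O(t^{-2})$, the derivative of the data is H\"older continuous with exponent $(a-1)/(a+1)$, which tends to $1$ as $a\to\infty$. For every $u\in N$ and $t>0$, the unique solution is $(u,t^a\sin(t^{-a}),0)$, with multipliers $\frac12(1\mp\sin(t^{-a}))$. Hence $\ell(u)=\infty$ for every $u\in N$.
\end{example}

\section{Conclusions}

Along a curve of data with Lipschitz derivative, the stability conditions (D1)--(D3) give a solution path of finite length for almost every small tilt in a subspace whose orthogonal complement carries elliptic objective forms. If that subspace has dimension $k\ge1$, the best exponent in a bound for the mean length that is uniform in the number of constraints is $(2k+1)/4$.

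Two questions remain. We do not know whether the logarithmic factor in \eqref{main} can be removed for $k\ge3$. We also do not know the best exponent when the number of constraints is fixed and the Hilbert space is arbitrary.

\end{document}
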